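# A short proof that adaptation requires information pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai (2008) showed that a separable rule which is rate-optimal over a Besov body converges at the same rate at every point of the body. He also gave lower bounds on the cost of adaptation for separable rules and for rules with limited information pooling. We derive these bounds from one finite-sample inequality, proved by summing a Cauchy–Schwarz estimate over coordinates. The theorems on separable rules are obtained in full, the first one uniformly over the body. The pooling bound is obtained in a stronger form when the point of superefficiency is interior to the body. At boundary points the published pooling bound can fail, as an example shows. For $p\ge2$ and pooling up to order $\log n$, the stronger bound is tight.

## 1. Introduction

Many orthogonal series estimators treat each empirical coefficient on its own. When the smoothness is known, such separable rules can attain the minimax rate over a Besov body; see Donoho and Johnstone [8]. Cai [6] showed that they cannot do so adaptively. His central result is that a rate-optimal separable rule is nowhere superefficient. He also showed that adaptation costs these rules a logarithmic factor, and he bounded from below the number of observations that an adaptive rule must pool. These are Theorems 1, 2 and 3 of [6]. See Cai [7] for a review.

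The only proofs we know are those of [6]. They use a counting argument to select coordinates whose individual risks are small, and apply a constrained risk inequality to each selected coordinate. For non-separable rules the selection is pruned twice more. First, observations used by too many coordinates are discarded. Then a family of mutually unrelated coordinates is extracted.

In this paper we show that none of these selections is needed. Let $B$ be a Besov body with minimax risk of order $n^{-w}$, and suppose each coordinate of an estimator $\delta$ uses at most $h$ observations. We move the coordinates of one resolution level simultaneously. Each coordinate of $\delta$ sees at most $h$ of the moves, however the sets of observations overlap. It therefore satisfies a two-point inequality which is linear in its two risks, with coefficients that are the same for all coordinates. Adding these inequalities gives

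$$
\sup_{\theta'\in B}R_n(\delta,\theta')+e^{t}R_n(\delta,\theta)\ \ge\ \kappa\Big(\frac{t}{nh}\Big)^{w},\qquad 0<t\le c^2n, \tag{1}
$$

with explicit constants $c,\kappa>0$. This holds at every interior point $\theta$ of $B$, and at every point of $B$ if $\delta$ is separable. A constant $t$ gives Theorem 1, and $t$ of order $\log n$ gives Theorems 2 and 3.

Dropping the pruning improves the factor $h^{-1}$ in the pooling bound of [6] to $h^{-w}$. We also treat a general point of superefficiency directly, whereas [6] takes it to be the origin. That reduction is not harmless: for non-separable rules the theorem can fail on the boundary of $B$.

The ingredients are classical. The two-point estimate is a weak form of the constrained risk inequality of Brown and Low [2], and its derivation from the triangle and Cauchy–Schwarz inequalities appears in Duchi and Ruan [9]. Applying it to one coordinate at a time is the idea of [6]. Adding coordinatewise two-point bounds is familiar from Assouad's lemma [1]. Our contribution is the dense perturbation and the direct summation, which replace the combinatorial part of the proof.

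Section 2 fixes the notation. Separable rules are treated in Section 3 and information pooling in Section 4. Section 5 records the matching upper bound, and Section 6 contains some remarks. All proofs are in Section 7; the lower bounds need only Sections 7.1 and 7.2.

## 2. Notation and definitions

We observe

$$
y_i=\theta_i+n^{-1/2}z_i,\qquad z_i\overset{\text{iid}}{\sim}N(0,1),
$$

where $i=(j,k)$ with $j\ge1$ and $1\le k\le2^j$. The vector of coefficients at level $j$ is denoted by $\theta_{j\cdot}$. An estimator $\delta=(\delta_i)$ may depend on $n$. Its risk and maximum risk are

$$
R_n(\delta,\theta)=\sum_iE_\theta(\delta_i-\theta_i)^2,\qquad R_n(\delta,\mathcal F)=\sup_{\theta\in\mathcal F}R_n(\delta,\theta).
$$

Let $\alpha,M>0$ and $0<p,q\le\infty$, with $s=\alpha+\frac12-\frac1p>0$. Put

$$
\gamma_j=2^{js}\|\theta_{j\cdot}\|_p,\qquad |\theta|_b=\|(\gamma_j)_{j\ge1}\|_q,\qquad B=B^\alpha_{p,q}(M)=\{\theta:|\theta|_b\le M\}.
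$$

We call $\theta$ *interior* if $|\theta|_b<M$. With $\rho=\min(1,p,q)$, the map $\theta\mapsto|\theta|_b^\rho$ is subadditive. For $p,q\ge1$ this is the triangle inequality.

Throughout,

$$
w=\frac{2\alpha}{1+2\alpha}.
$$

The minimax risk over $B$ has order $n^{-w}$ [8]. This fact explains the terminology but is not used in the proofs.

For $h\ge1$, let $\mathcal E_h$ be the class of estimators for which each $\delta_i$ is a function of $(y_l)_{l\in S_i}$, where $S_i$ is a nonrandom set of at most $h$ indices. These sets may depend on $n$, overlap arbitrarily and meet several levels. The estimator is *separable* if one can take $S_i=\{i\}$ for all $i$.

## 3. Separable rules

The first result is Theorem 1 of [6], with the lower bound made uniform in $\theta$.

**Theorem 1.** *Let $\delta$ be separable and suppose $\limsup_n n^wR_n(\delta,B)<\infty$. Then*

$$
\liminf_{n\to\infty}\ n^w\inf_{\theta\in B}R_n(\delta,\theta)>0 .
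$$

*In particular, $R_n(\delta,\theta)$ has exact order $n^{-w}$ at every $\theta\in B$.*

All Besov bodies contain the origin. Hence no separable rule is rate-optimal over two bodies of different smoothness. The loss is quantified by Theorem 2 of [6].

**Theorem 2.** *Let $B_m=B^{\alpha_m}_{p_m,q_m}(M_m)$ for $m=1,2$, with $\alpha_1>\alpha_2$, and let $w_2=2\alpha_2/(1+2\alpha_2)$. If $\delta$ is separable and $R_n(\delta,B_1)=O(n^{-r})$ for some $r>w_2$, then*

$$
\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{w_2}R_n(\delta,B_2)>0 .
$$

## 4. Information pooling

### 4.1. The lower bound

We now allow each coordinate of the estimator to use several observations.

**Theorem 3.** *Let $\delta\in\mathcal E_{h_n}$ with $1\le h_n=O(\log n)$. Suppose $R_n(\delta,\theta^\dagger)=O(n^{-r})$ for some $r>w$ and some interior point $\theta^\dagger$ of $B$. Then*

$$
\liminf_{n\to\infty}\Big(\frac{nh_n}{\log n}\Big)^{w}R_n(\delta,B)>0 . \tag{2}
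$$

*In particular, $n^wR_n(\delta,B)\to\infty$ if $h_n=o(\log n)$.*

Theorem 3 of [6] assumes $h_n=o((\log n)^w)$ and gives a lower bound of order $h_n^{-1}(\log n/n)^w$. Since $h_n^{-w}\ge h_n^{-1}$, that bound follows from (2). Taking $\theta^\dagger=0$ also shows that $o(\log n)$ pooling is insufficient for adaptation over any two bodies of different smoothness. In [6] the order $\log n$ is approached only as $\alpha\to\infty$.

### 4.2. Boundary points

The statement in [6] allows $|\theta^\dagger|_b=M$. In that generality it is false.

**Proposition 1.** *Let $\alpha>0$ and $B=B^\alpha_{2,2}(1)$. There are a point $\theta^\dagger$ with $|\theta^\dagger|_b=1$ and an estimator $\delta\in\mathcal E_2$ such that*

$$
R_n(\delta,B)=O(n^{-w}),\qquad R_n(\delta,\theta^\dagger)=O\big(n^{-w-(1-w)/3}\big).
$$

In the example one coefficient of $\theta^\dagger$ uses up the whole radius. A single observation then reveals that all the other coefficients are small.

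For a boundary point $\theta^\dagger$, Theorem 3 still gives (2) over $B^\alpha_{p,q}(M')$ for every $M'>M$. For separable rules its proof gives (2) over $B$ itself. The consequences for adaptation use only $\theta^\dagger=0$ and are unaffected.

## 5. Tightness and superefficiency

For completeness we show that (2) is attained when $p\ge2$. This section is not needed for the lower bounds.

Let $\lambda=4.505\ldots$ solve $\lambda-\log\lambda=3$, and put $\tau^2=\lambda n^{-1}\log n$ and $J=\lfloor\log_2n\rfloor$. Given an integer $1\le h_n\le\lceil\log n\rceil$, split each level $j<J$ into $\lceil2^j/h_n\rceil$ blocks $G$ of at most $h_n$ indices. Define

$$
\delta^*_G=\Big(1-\frac{\tau^2}{\|y_G\|_2^2}\Big)_+y_G ,
$$

and set $\delta^*=0$ on the levels $j\ge J$. Then $\delta^*\in\mathcal E_{h_n}$. For $h_n=\lceil\log n\rceil$ this is, up to rounding of the block lengths, the BlockJS estimator of Cai [4].

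**Theorem 4.** *Let $p\ge2$ and $N=nh_n/\log n$. Then $R_n(\delta^*,0)=O(n^{-1})$ and $R_n(\delta^*,B)=O(N^{-w})$. If also $q<\infty$, then $R_n(\delta^*,\theta)=o(N^{-w})$ at every fixed $\theta\in B$.*

We claim no novelty for these upper bounds. The effect of block size on the rate of block thresholding was determined by Cai [5]. For BlockJS the last assertion is Theorem 4 of [6]. For superefficiency at a fixed point see also Brown et al. [3] and Zhang [10].

## 6. Concluding remarks

The lower bounds come from a single comparison of two parameter points. The points are far apart in the loss, because they differ in many coordinates. They are close from the viewpoint of any one coordinate of the estimator, because it sees at most $h$ of the differences. Which observations are shared between coordinates plays no role. By Theorem 4, for $p\ge2$ and $h\le\log n$ this comparison loses only a constant factor.

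## 7. Proofs

### 7.1. A two-point inequality

**Proposition 2.** *Let $\theta\in B$, and assume one of the following.*

*(a) $\theta$ is interior, $\delta\in\mathcal E_h$, and $c=(M^\rho-|\theta|_b^\rho)^{1/\rho}$.*

*(b) $\delta$ is separable, $h=1$, and $c=M$.*

*Then (1) holds for all $n$, with $\kappa=4^{-1-\alpha}c^{2(1-w)}$.*

**Proof.** Fix a level $j\ge1$ and put $a=c\,2^{-j(\alpha+1/2)}$. We first give a point $\theta'\in B$ and a set $I$ of $2^{j-1}$ indices such that

$$
|\theta'_i-\theta_i|=a\quad\text{and}\quad|\theta'_l-\theta_l|\le a\qquad\text{for all } i\in I,\ l\in S_i. \tag{3}
$$

In case (a), add $a$ to every coordinate of $\theta$ at level $j$, and let $I$ be any half of that level. The added vector has Besov norm $c$, so $|\theta'|_b^\rho\le|\theta|_b^\rho+c^\rho=M^\rho$.

In case (b), we have $\|\theta_{j\cdot}\|_p\le2^{j/p}a$. Cut level $j$ into two equal halves, and let $I$ be the half on which $\theta$ has the smaller $\ell_p$ norm. For $i\in I$, put $\theta'_i=\theta_i-a$ if $\theta_i\ge0$ and $\theta'_i=\theta_i+a$ otherwise. Set all other coordinates of $\theta'$ to zero. Then (3) holds because $S_i=\{i\}$. Since $|\theta_i'|\le\max(|\theta_i|,a)$, we get $\|\theta'_{j\cdot}\|_\infty\le a$ if $p=\infty$, and otherwise

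$$
\|\theta'_{j\cdot}\|_p^p\le\sum_{i\in I}|\theta_i|^p+2^{j-1}a^p\le2^ja^p .
$$

Thus $\theta'\in B$.

Now let $i\in I$, and let $L_i$ be the likelihood ratio of $(y_l)_{l\in S_i}$ under $\theta'$ with respect to $\theta$. By (3),

$$
E_\theta L_i^2=\exp\Big(n\sum_{l\in S_i}(\theta_l'-\theta_l)^2\Big)\le e^{nha^2}.
$$

Since $\delta_i$ depends only on these observations, the triangle inequality gives

$$
a\le E_{\theta'}|\delta_i-\theta'_i|+E_{\theta'}|\delta_i-\theta_i|
=E_{\theta'}|\delta_i-\theta'_i|+E_\theta\big[L_i|\delta_i-\theta_i|\big].
$$

By the Cauchy–Schwarz inequality,

$$
\tfrac12a^2\le E_{\theta'}(\delta_i-\theta_i')^2+e^{nha^2}E_\theta(\delta_i-\theta_i)^2 .
$$

Summing over $i\in I$ yields

$$
\tfrac14c^2\,4^{-\alpha j}\le R_n(\delta,B)+e^{nha^2}R_n(\delta,\theta). \tag{4}
$$

Finally, let $x=(c^2nh/t)^{1/(1+2\alpha)}\ge1$, and choose $j\ge1$ with $x<2^j\le2x$. Then $nha^2\le t$ and $4^{-\alpha j}\ge4^{-\alpha}\big(t/(c^2nh)\big)^w$. So (4) gives (1). $\square$

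### 7.2. Proof of Theorems 1–3

**Proof of Theorem 1.** Choose $C>0$ with $R_n(\delta,B)\le Cn^{-w}$ for large $n$. Apply case (b), whose constants do not depend on $\theta$, with $t$ defined by $\kappa t^w=2C$. For all large $n$ we obtain

$$
\inf_{\theta\in B}R_n(\delta,\theta)\ge Ce^{-t}n^{-w}.\qquad\square
$$

**Proof of Theorem 3.** Apply case (a) at $\theta^\dagger$ with $t=\eta\log n$, where $\eta=(r-w)/2$. For large $n$,

$$
R_n(\delta,B)\ge\kappa\eta^w\Big(\frac{\log n}{nh_n}\Big)^w-O(n^{-w-\eta}).
$$

The last term is negligible because $h_n=O(\log n)$. $\square$

**Proof of Theorem 2.** Since $0\in B_1$, we have $R_n(\delta,0)=O(n^{-r})$. Apply Theorem 3 with $B=B_2$, $\theta^\dagger=0$ and $h_n=1$. $\square$

**Remark.** The version with averaged pooling in [6, Section 4.1] also follows, again at interior points. In case (a) only level $j$ moves and $I$ is any half of it. Hence (4) holds whenever half of the $\delta_i$ at level $j$ use at most $h$ observations from that level.

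Let $2^{j_n}\asymp n^{1-w}$. Suppose the number of observations that $\delta_i$ uses from its own level, averaged over the indices up to level $j_n$, is $o(\log n)$. For fixed $d$ and $j=j_n-d$, Markov's inequality supplies such a half with $h=o(\log n)$, while $na^2=O(1)$. If $R_n(\delta,\theta^\dagger)=O(n^{-r})$ with $r>w$, then (4) gives $\liminf_n n^wR_n(\delta,B)\ge c'4^{\alpha d}$, where $c'>0$ does not depend on $d$. Therefore $n^wR_n(\delta,B)\to\infty$.

### 7.3. Proof of Proposition 1

Here $B=\{\theta:\sum_j4^{\alpha j}\|\theta_{j\cdot}\|_2^2\le1\}$. For $\theta\in B$ write $u=2^\alpha\theta_{1,1}\in[-1,1]$. Let $\theta^\dagger$ have $u=1$ and all other coordinates zero. Put $\varepsilon=n^{-1/3}$.

For $v\in\{\varepsilon,1\}$, choose $J_v\ge1$ with $(nv)^{1-w}<2^{J_v}\le2(nv)^{1-w}$. Let $\pi^v$ equal $y$ on the levels $j\le J_v$ and zero on the others. For $\theta\in B$,

$$
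R_n(\pi^v,\theta)\le\frac{2^{J_v+1}}n+4^{-\alpha J_v}(1-u^2)\le(nv)^{-w}(4v+1-u^2). \tag{5}
$$

Let $A=\{2^\alpha y_{1,1}\ge1-\varepsilon\}$, and define $\delta=\pi^\varepsilon$ on $A$ and $\delta=\pi^1$ on $A^c$. Each $\delta_i$ depends only on $y_i$ and $y_{1,1}$, so $\delta\in\mathcal E_2$. Both projections estimate $\theta_{1,1}$ by $y_{1,1}$, and their other coordinates are independent of $A$. Hence

$$
R_n(\delta,\theta)=P_\theta(A)R_n(\pi^\varepsilon,\theta)+P_\theta(A^c)R_n(\pi^1,\theta). \tag{6}
$$

Chebyshev's inequality gives $P_\theta(|2^\alpha y_{1,1}-u|>\varepsilon)\le4^\alpha/(n\varepsilon^2)=4^\alpha\varepsilon$.

If $u\ge1-2\varepsilon$, then $1-u^2\le4\varepsilon$. If $u<1-2\varepsilon$, then $P_\theta(A)\le4^\alpha\varepsilon$. In either case (5) shows that the first term of (6) is $O(n^{-w}\varepsilon^{1-w})$, uniformly over $B$. The second term is at most $5n^{-w}$ on $B$, and at most $5\cdot4^\alpha\varepsilon n^{-w}$ at $\theta^\dagger$. Both assertions follow. $\square$

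### 7.4. Proof of Theorem 4

We follow the usual oracle argument of [4,6], proving the crude oracle inequality that we need. Norms without a subscript are Euclidean.

Fix a block $G$, and let $\xi=y_G-\theta_G$ and $\Delta=(\|\xi\|-\tau)_+$. The definition of $\delta^*$ gives $\|\delta_G^*-y_G\|\le\tau$ and $\|\delta^*_G\|\le2(\|y_G\|-\tau)_+$. So $\|\delta_G^*-\theta_G\|$ is at most $2\tau+\Delta$, and also at most $3\|\theta_G\|+2\Delta$. Therefore

$$
\|\delta_G^*-\theta_G\|^2\le18\min(\|\theta_G\|^2,\tau^2)+8\Delta^2. \tag{7}
$$

Put $\nu=(1-\lambda^{-1})/2$. The variable $n\|\xi\|^2$ is chi-squared with $|G|\le1+\log n$ degrees of freedom. Using $x_+\le\nu^{-1}e^{\nu x}$ and $\lambda-\log\lambda=3$, we get

$$
nE\Delta^2\le E\big(n\|\xi\|^2-\lambda\log n\big)_+\le\nu^{-1}\lambda^{|G|/2}n^{-(\lambda-1)/2}\le\nu^{-1}\lambda^{1/2}n^{-1}.
$$

There are at most $n$ blocks, so the terms $8\Delta^2$ contribute $O(n^{-1})$ to the risk. This proves the assertion at $\theta=0$.

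For $p\ge2$, Hölder's inequality gives $\|\theta_{j\cdot}\|^2\le4^{-\alpha j}\gamma_j^2$. Sum (7) over the blocks and add the squared bias of the levels $j\ge J$. Uniformly over $B$,

$$
R_n(\delta^*,\theta)\le18\lambda\sum_{j\ge1}\min\big(4^{-\alpha j}\gamma_j^2,\ 2^j/N\big)+O\big(n^{-1}\log^2n+n^{-2\alpha}\big).
$$

The remainder is $o(N^{-w})$, because $N=O(n)$ and $w<\min(1,2\alpha)$. Choose $j_0$ with $2^{j_0}\le N^{1-w}<2^{j_0+1}$, and set $\gamma_j=0$ for $j\le0$. Then

$$
N^wR_n(\delta^*,\theta)\le18\lambda\sum_{l\in\mathbb Z}\min\big(4^{-\alpha(l-1)}\gamma_{j_0+l}^2,\ 2^l\big)+o(1).
$$

The summands are bounded by the summable sequence $\min(4^{-\alpha(l-1)}M^2,2^l)$, which gives the uniform bound. If $q<\infty$ and $\theta$ is fixed, then $\gamma_j\to0$ as $j\to\infty$. Since $j_0\to\infty$, the sum tends to zero by dominated convergence. $\square$
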